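# Upper Bounds for Row-Sparse Principal Component Analysis with Few Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-sparse principal component analysis (PCA) asks for $r$ orthonormal components supported on the same $k$ out of $d$ variables. The convex integer program of Wang and Dey certifies a solution by branching on $m\times r$ quantities, where $m$ counts the large eigenvalues of the covariance matrix. We ask whether the factor $r$ is needed.

Let $L=\ln(ed/k)$. For matrices of rank $m$, we show that $m\cdot\min\{r,O(L/\epsilon^2)\}$ integer variables suffice to find primal and dual bounds within a factor $1-\epsilon$ of each other. For general matrices the dual bound has an extra term $r\lambda_{m+1}$. For fixed $\epsilon$, this gives a deterministic algorithm with running time $2^{O(m\min\{r,L\})}\mathrm{poly}(d)$.

We also prove a lower bound, for a small constant $\epsilon$ and under the randomized Gap Exponential Time Hypothesis. It matches this exponent up to a constant factor whenever $r$ and $L$ exceed an absolute constant and $m$ is a large constant multiple of $r+L$. The case $m\gg r+L$ remains open.

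## 1. Introduction

Given a covariance matrix $A\in\mathbb R^{d\times d}$, PCA looks for $r$ orthonormal directions that explain as much variance as possible. These directions typically involve every variable, which makes them hard to interpret. *Row-sparse PCA* requires them to share a support of size $k$, where $r\le k\le d$:

$$\mathrm{opt}(A):=\max\left\{\mathrm{Tr}(V^\top AV):\ V\in\mathbb R^{d\times r},\ V^\top V=I_r,\ \|V\|_0\le k\right\}.\tag{SPCA}$$

Here $\|V\|_0$ is the number of non-zero rows of $V$. We assume no statistical model.

### 1.1. "How many integer variables are needed?"

To certify that a feasible solution is good, one needs an upper bound on the optimal value.

**Definition 1.1.** A number ub is a *$(1+\epsilon)$-dual bound* if $\mathrm{opt}(A)\le\mathrm{ub}\le(1+\epsilon)\mathrm{opt}(A)$.

Wang & Dey (2020) compute upper bounds with a convex integer program (IP). They place a special ordered set (SOS) constraint on each inner product of an eigenvector of $A$ with a column of $V$. By doing so only for the $m$ eigenvalues above a threshold, they reduce the number of SOS constraints from $d\times r$ to $m\times r$.

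The number of convex subproblems is exponential in this product, and the threshold reduces only the first factor. Can the second factor be reduced too? Removing the rotational symmetry of $V$ does little, since the $r$-dimensional subspaces of $\mathbb R^m$ still have $r(m-r)$ degrees of freedom.

**Our Contributions:** We show that the answer depends on $L:=\ln(ed/k)$.

1. The factor $r$ can be replaced by $\min\{r,O(L/\epsilon^2)\}$. For rank $m$ and fixed $\epsilon$, a $(1+\epsilon)$-dual bound can thus be found in time $(ed/k)^{O(m)}\mathrm{poly}(d)$ for every $r$. If $k$ is proportional to $d$, this is $2^{O(m)}\mathrm{poly}(d)$.
2. Every instance can be compressed to rank $O(r+L)$, with an error that is a small constant fraction of the sum of the $k$ largest variances.
3. Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH), and let $\epsilon$ be a small constant. When $r$ and $L$ exceed an absolute constant, instances of rank $O(r+L)$ require time $2^{\Omega(rL)}$. This matches item 1. In particular, neither $2^{o(mr)}\mathrm{poly}(d)$ nor $(ed/k)^{o(m)}\mathrm{poly}(d)$ is possible in general.

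### 1.2. Literature Review

Related results fall into three categories.

The first category obtains dual bounds from convex IPs. The guarantee of Wang & Dey (2020) is a factor $(1+\sqrt r)^2$ plus an additive term. Dey, Molinaro & Wang (2020) improve the factor to $O(\log r)$. Both papers discretize all $r$ columns.

The second category exploits low rank. Papailiopoulos et al. (2013) treat $r=1$. Del Pia (2022) solves SPCA exactly in time $d^{\min\{r,m\}(m^2+m)}\mathrm{poly}(d)$. Bhaskara et al. (2025) remove the rank assumption at the price of an additive error, with an exponent that depends on $r$ and the accuracy. For disjoint supports, Asteris et al. (2015) search a net of size $(1/\epsilon)^{O(mr)}$. Their idea carries over to SPCA, and it is the case $t=r$ of our Algorithm 1. Our addition is that a net of much narrower matrices suffices when $r\gg L/\epsilon^2$.

The third category concerns hardness. Chan et al. (2016) prove inapproximability for $r=1$ with unrestricted rank. Simonov et al. (2019) give lower bounds in terms of the dimension for the related problem of PCA with outliers. Their objective is the residual error, whereas we need a constant relative gap in explained variance.

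We use several known ideas. Random projections go back to Johnson & Lindenstrauss (1984), and Cohen et al. (2015) show that they preserve the PCA cost of one fixed matrix. Our Theorem 2 handles all supports at once by adapting the Gaussian comparison argument of Chevet and Gordon (see Vershynin, 2018). Playing groups of clauses against groups of variables is standard; see Aaronson et al. (2014).

### 1.3. Organization

Section 2.1 gives the algorithm, and Section 2.2 writes it as a convex IP. Section 2.3 gives the rank reduction, and Section 2.4 gives the lower bound on running time. All proofs are in the Appendix.

### 1.4. Notations

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $A$, and set $\lambda_{d+1}=0$. Let $\mathrm{top}_k(x_i)$ be the sum of the $k$ largest among $x_1,\dots,x_d$. Let $\mathrm{KF}_r(M)$ be the sum of the $r$ largest eigenvalues of $M$. We write $\|\cdot\|_*$ for the nuclear norm and $\mathrm{St}(p,r)$ for the set of $p\times r$ matrices with orthonormal columns. Set $\beta(A):=\mathrm{top}_k(A_{ii})$, which is Baseline-1 of Wang & Dey (2020).

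Suppose $A=CC^\top$, where $C\in\mathbb R^{d\times p}$ has rows $c_i$ and $p\ge r$. Let $C_S$ consist of the rows indexed by $S$. Ky Fan's principle gives

$$\mathrm{opt}(A)=\max_{|S|=k}\mathrm{KF}_r(A_{S,S})=\max_{|S|=k,\ U\in\mathrm{St}(p,r)}\|C_SU\|_F^2.\tag{1}$$

Consequently, for $|S|=k$ and every $E\in\mathbb R^{p\times r}$,

$$\|C_SE\|_F^2\le\|E\|_{\rm op}^2\,\mathrm{opt}(A),\qquad \tfrac rp\,\beta(A)\le\mathrm{opt}(A)\le\beta(A).\tag{2}$$

## 2. Main Theoretical Results

### 2.1. Upper (Dual) Bounds from Few Columns

If $A$ has rank at most $r$, then $\mathrm{opt}(A)=\beta(A)$. So fix $m$ with $r\le m\le d$. Let $A_m=CC^\top$, with $C\in\mathbb R^{d\times m}$, be the part of $A$ given by its $m$ largest eigenvalues. For $\epsilon\in(0,1)$ and a large absolute constant $K$, define

$$t:=\min\left\{r,\left\lceil \frac{KL}{\epsilon^2}\right\rceil\right\},\qquad h:=\epsilon\sqrt{\frac{r}{Kmt}},\qquad \mathcal W:=\left\{W\in h\mathbb Z^{m\times t}:\|W\|_F^2\le8r\right\}.$$

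**Algorithm Intuition:** A matrix with $t<r$ columns cannot span the optimal subspace. However, we need the subspace only to rank the variables. A random projection to $t$ columns distorts the scores of a few variables badly. Once $t$ is of order $L/\epsilon^2$, these variables are too few to affect any sum of $k$ scores by much.

**Proposition 2.1.** We have $|\mathcal W|\le(K/\epsilon)^{mt}$. For every $U\in\mathrm{St}(m,r)$ there is a $W\in\mathcal W$ such that

$$\left|\|C_SW\|_F^2-\|C_SU\|_F^2\right|\le\tfrac\epsilon2\,\mathrm{opt}(A_m)\quad\text{for all }|S|=k.$$

> **Algorithm 1**
>
> 1. For each $W\in\mathcal W$, let $S(W)$ index the $k$ largest values of $\|W^\top c_i\|$.
> 2. Solve ordinary PCA with $r$ components on each $A_{S(W),S(W)}$.
> 3. Return the best solution, its value lb, and $\mathrm{ub}:=\mathrm{lb}/(1-\epsilon)+r\lambda_{m+1}$.

**Theorem 1.** Algorithm 1 examines at most $(K/\epsilon)^{mt}$ supports, and its output satisfies

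$$\mathrm{lb}\le\mathrm{opt}(A)\le\mathrm{ub}\le\frac{\mathrm{opt}(A)}{1-\epsilon}+r\lambda_{m+1}.$$

For fixed $\epsilon$, its running time is $2^{O(m\min\{r,L\})}\mathrm{poly}(d)$.

**Remark:** *If $m$ counts the eigenvalues above a threshold $\phi$, the additive term is at most $r\phi$. A threshold $\phi\le\epsilon\cdot\mathrm{opt}(A)/r$ therefore gives the ratio $1/(1-\epsilon)+\epsilon$.*

### 2.2. Convex Integer Program

Write $s_i(W):=\|W^\top c_i\|^2$, and consider

$$\begin{aligned}\nu:=\max\quad&\textstyle\sum_{i=1}^dz_i\,s_i(W)-\mathrm{top}_k\left(s_i(W)-c_i^\top Pc_i\right)\\ \text{s.t.}\quad&W\in\mathcal W,\quad z\in[0,1]^d,\quad\textstyle\sum_iz_i=k,\quad0\preceq P\preceq I_m,\quad\mathrm{Tr}\,P=r.\end{aligned}\tag{CIP}$$

**Proposition 2.2.** We have $(1-\epsilon)\mathrm{opt}(A_m)\le\nu\le\mathrm{opt}(A_m)$. Hence $\nu/(1-\epsilon)+r\lambda_{m+1}$ is an upper bound with the guarantee of Theorem 1. Moreover, CIP is a mixed-integer semidefinite program of size $\mathrm{poly}(d,1/\epsilon)$. Its only integrality requirements are $mt$ SOS constraints of type 1, one for each entry of $W$.

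### 2.3. Reducing the Rank

The next result turns hard instances into hard instances of low rank. The required rank depends on $k$ only through $L$.

**Theorem 2.** For every $\eta\in(0,1)$ there is a constant $K_\eta$ with the following property. Let $A=CC^\top$ with $C\in\mathbb R^{d\times p}$. Let $G\in\mathbb R^{p\times m}$ be a standard Gaussian matrix, where $m\ge K_\eta(r+L)$. Then, with probability at least $9/10$,

$$\left|\mathrm{opt}\left(\tfrac1mCGG^\top C^\top\right)-\mathrm{opt}(A)\right|\le\eta\,\beta(A).$$

### 2.4. Limits on the Running Time

Call a 3-CNF formula *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of its clauses. We use the following hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Randomized Gap-ETH:** There are constants $\gamma,\delta\in(0,1)$ and $\Delta\ge3$ such that no randomized algorithm running in time $O(2^{\delta N})$ distinguishes satisfiable formulas from $\gamma$-far ones. Here the formula has $N$ variables, each occurring in at least one and at most $\Delta$ clauses.

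The bound on occurrences loses no generality, by the linear-size reduction of Papadimitriou & Yannakakis (1991). The following reduction is unconditional.

**Theorem 3.** For every $\gamma$ and $\Delta$ there are constants $\epsilon_0,\alpha_0,K_0>0$ and a randomized algorithm with the following behavior. Its input consists of integers $r,\ell\ge K_0$ and a formula as above with $N\le\alpha_0r\ell$. In time $\mathrm{poly}(r,2^\ell)$, it outputs a number $v>0$ and an SPCA instance with $r$ components such that

$$k\le r^2,\qquad d/k\le2^\ell,\qquad\mathrm{rank}(A)\le K_0(r+\ell).\tag{3}$$

With probability at least $3/4$:

- if the formula is satisfiable, then $\mathrm{opt}(A)>(1+\epsilon_0)v$;
- if the formula is $\gamma$-far, then $\mathrm{opt}(A)\le v$.

On instances satisfying (3), Theorem 1 gives running time $2^{O(r\ell)}$. The next result shows that this is optimal, whatever the relative growth of $r$ and $\ell$.

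**Corollary 2.1.** Assume randomized Gap-ETH. There are constants $\alpha_1,K_1>0$ with the following property. Let $(r_N,\ell_N)$ be a polynomial-time computable sequence such that $r_N,\ell_N\ge K_1$ and $N\le\alpha_0r_N\ell_N\le2N$ for all large $N$. Then no randomized algorithm finds a $(1+\epsilon_0)$-dual bound in time $O(2^{\alpha_1r\ell})$ on all instances satisfying (3) along this sequence.

Three choices of the sequence are worth listing. For a suitable constant $\alpha>0$, they exclude the following running times on matrices of rank $m$.

| Choice | Excluded running time |
|---|---|
| any fixed $r\ge K_1$ | $O\left((2^md)^{\alpha r}\right)$ |
| any fixed $\ell\ge K_1$, with $d/k\le2^\ell$ | $2^{\alpha m\ell}\,\mathrm{poly}(d)$ |
| $r=\ell$ | $2^{\alpha m^2}\,\mathrm{poly}(d)$ |

**Remark:** *Suppose a convex IP gives a $(1+\epsilon_0)$-dual bound, is built in polynomial time, and is solvable in polynomial time once its $b$ binary variables are fixed. Enumeration solves it in time $2^b\mathrm{poly}(d)$. Under randomized Gap-ETH it therefore needs $b=\Omega(r\ell)$ infinitely often, along any sequence as above with $r_N\to\infty$.*

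## 3. Conclusion

For fixed accuracy, the number of columns on which a dual bound for row-sparse PCA must branch is $O(\min\{r,\ln(ed/k)\})$. Under randomized Gap-ETH, the resulting exponent is optimal when the rank is a large constant multiple of $r+\ln(ed/k)$. We have no matching lower bound for much larger rank, and we do not claim that the dependence on $\epsilon$ is optimal. The constants in our proofs are large, and we report no numerical results.

## Appendix A. Proofs for Sections 2.1 and 2.2

We begin with an order-statistics estimate that requires no independence.

**Lemma A.1.** Let $x_1,\dots,x_d\ge0$ be random variables with $\mathbb E\exp(x_i/\sigma_i)\le e^a$, where $\sigma_i\ge0$ and $\sigma_i=0$ means $x_i=0$. Then

$$\mathbb E\,\mathrm{top}_k(x_i)\le(2a+L)\,\mathrm{top}_k(\sigma_i).$$

*Proof.* Put $\tau=\mathrm{top}_k(\sigma_i)/k$, which we may assume is positive. The set $H=\{i:\sigma_i>\tau\}$ has fewer than $k$ elements, so $\sum_{i\in H}\sigma_i\le k\tau$. For $u=a+\ln(d/k)$,

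$$\mathrm{top}_k(x_i)\le\sum_{i\in H}x_i+k\tau u+\tau\sum_{i\notin H}(x_i/\tau-u)_+.$$

Jensen's inequality gives $\mathbb Ex_i\le a\sigma_i$. For $i\notin H$ we have $\mathbb E(x_i/\tau-u)_+\le\mathbb Ee^{x_i/\tau-u}\le k/d$. So the right side has expectation at most $k\tau(a+u+1)=k\tau(2a+L)$. ∎

We also use three standard facts (Vershynin, 2018, Theorem 3.1.1, Proposition 2.6.1 and Theorem 4.4.5). Let $g\sim N(0,I_t)$. Let $\Xi\in\mathbb R^{m\times t}$, with $t\le m$, have independent mean-zero entries in $[-1,1]$. Let $\Xi_j$ be a column of $\Xi$, and let $u$ be a unit vector. For an absolute constant $\kappa\ge1$,

$$\mathbb Ee^{(\|g\|-\sqrt t)^2/\kappa}\le e,\qquad\mathbb Ee^{\langle\Xi_j,u\rangle^2/\kappa}\le e,\qquad\mathbb E\|\Xi\|_{\rm op}^2\le\kappa m.\tag{4}$$

We take $K=600\kappa$.

**Proof of Proposition 2.1.** The set $\mathcal W/h$ consists of the integer points in a ball of radius $\sqrt{8Kmt}/\epsilon$ in dimension $mt$. Comparing the volume of the unit cubes around these points with that of a slightly larger ball gives

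$$|\mathcal W|\le\left(\sqrt{2\pi e}\left(\sqrt{8K}/\epsilon+\tfrac12\right)\right)^{mt}\le(K/\epsilon)^{mt}.$$

Write $\mathrm{opt}=\mathrm{opt}(A_m)$. If $t=r$, let $\Omega=I_r$. Otherwise let $\Omega\in\mathbb R^{r\times t}$ have independent $N(0,1/t)$ entries. Round each entry of $U\Omega$ to an adjacent multiple of $h$, independently and without bias, to obtain $W=U\Omega+E$. Conditional on $\Omega$, the matrix $E/h$ satisfies the assumptions on $\Xi$. Define

$$x_i=\left(\|\Omega^\top U^\top c_i\|-\|U^\top c_i\|\right)^2,\qquad y_i=\|E^\top c_i\|^2.$$

*Case $t<r$.* Here $t\ge KL/\epsilon^2$. By (4), Lemma A.1 applies to the $x_i$ with $a=1$ and $\sigma_i=\kappa\|U^\top c_i\|^2/t$. Since the columns of $E$ are conditionally independent, it also applies to the $y_i$ with $a=t$ and $\sigma_i=\kappa h^2\|c_i\|^2$. Using (1) and (2),

$$\mathbb E\,\mathrm{top}_k(x_i)\le\frac{3\kappa L}{t}\mathrm{opt}\le\frac{3\kappa\epsilon^2}{K}\mathrm{opt},\qquad\mathbb E\,\mathrm{top}_k(y_i)\le3\kappa th^2\cdot\frac mr\mathrm{opt}=\frac{3\kappa\epsilon^2}{K}\mathrm{opt}.$$

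*Case $t=r$.* Here $x_i=0$. By (2) and (4), $\mathbb E\,\mathrm{top}_k(y_i)\le\kappa mh^2\,\mathrm{opt}=\kappa\epsilon^2\mathrm{opt}/K$.

In both cases, the variable

$$Z:=\mathrm{top}_k\left((\|W^\top c_i\|-\|U^\top c_i\|)^2\right)\le2\,\mathrm{top}_k(x_i)+2\,\mathrm{top}_k(y_i)$$

has expectation at most $\epsilon^2\mathrm{opt}/50$. Also $\mathbb E\|W\|_F^2\le r+mth^2\le2r$. By Markov's inequality, with probability at least $1/4$ we have both $Z\le\epsilon^2\mathrm{opt}/25$ and $W\in\mathcal W$.

For such a $W$ and any $|S|=k$, the triangle inequality gives

$$\left|\|C_SW\|_F-\|C_SU\|_F\right|\le\sqrt Z\le\tfrac\epsilon5\sqrt{\mathrm{opt}}.$$

Since $\|C_SU\|_F^2\le\mathrm{opt}$, the squares differ by at most $(2\epsilon/5+\epsilon^2/25)\mathrm{opt}\le\epsilon\,\mathrm{opt}/2$. ∎

**Proof of Theorem 1.** Let $(S^*,U)$ attain (1) for $A_m$, and take $W$ from Proposition 2.1. Since $S(W)$ maximizes $\|C_SW\|_F$,

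$$\|C_{S(W)}U\|_F^2\ge\|C_{S^*}W\|_F^2-\tfrac\epsilon2\mathrm{opt}(A_m)\ge(1-\epsilon)\mathrm{opt}(A_m).$$

We have $A_m\preceq A\preceq A_m+\lambda_{m+1}I$. The first relation gives $\mathrm{lb}\ge(1-\epsilon)\mathrm{opt}(A_m)$. The second gives $\mathrm{opt}(A)\le\mathrm{opt}(A_m)+r\lambda_{m+1}\le\mathrm{ub}$. The remaining inequalities hold because lb is the value of a feasible solution. Finally, $\mathcal W$ can be listed entry by entry with polynomial delay. ∎

**Proof of Proposition 2.2.** Every feasible $z$ satisfies $\sum_iz_ix_i\le\mathrm{top}_k(x_i)$ for all $x\in\mathbb R^d$. So the objective is at most

$$\textstyle\sum_iz_i\,c_i^\top Pc_i\le\mathrm{top}_k(c_i^\top Pc_i)\le\mathrm{opt}(A_m).$$

Conversely, take $S^*,U,W$ as in the previous proof. Let $P=UU^\top$, and let $z$ be the indicator vector of $S^*$. The first term of the objective is at least $(1-\epsilon/2)\mathrm{opt}(A_m)$. The subtracted term is at most $(\epsilon/2)\mathrm{opt}(A_m)$.

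For the formulation, encode each entry of $W$ by binary indicators that sum to one. Then $\|W\|_F^2$ is linear in the indicators. Both $s_i(W)$ and $z_is_i(W)$ are linear combinations of products of at most two indicators and at most one variable in $[0,1]$. The McCormick inequalities linearize such products exactly, using continuous auxiliary variables. Lastly, $\mathrm{top}_k(x_i)=\min_u\{ku+\sum_i(x_i-u)_+\}$ has a linear programming representation. ∎

## Appendix B. Proof of Theorem 2

We may pad $C$ with zero columns so that $p\ge r$. Write $\mathrm{opt}=\mathrm{opt}(A)$, $\beta=\beta(A)$ and $A'=CGG^\top C^\top/m$. Let

$$\mathcal T=\{C^\top B:\ B\in\mathbb R^{d\times r},\ \|B\|_F\le1,\ \|B\|_0\le k\}.$$

By (1),

$$f(G):=\sqrt{m\,\mathrm{opt}(A')}=\max_{T\in\mathcal T,\ U\in\mathrm{St}(m,r)}\langle TU^\top,G\rangle.$$

By (2), every $T=C^\top B\in\mathcal T$ satisfies $\|T\|_*=\max_{\|E\|_{\rm op}\le1}\langle B,CE\rangle\le\sqrt{\mathrm{opt}}$.

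**Comparing Increments:** Write $|T|=(T^\top T)^{1/2}$. The inequality of Araki & Yamagami (1981) states that $\||T|-|T'|\|_F\le\sqrt2\,\|T-T'\|_F$. Hence

$$\begin{aligned}\|TU^\top-T'U'^\top\|_F&\le\|T(U-U')^\top\|_F+\|T-T'\|_F\\&=\||T|(U-U')^\top\|_F+\|T-T'\|_F\\&\le\||T|U^\top-|T'|U'^\top\|_F+(1+\sqrt2)\|T-T'\|_F.\end{aligned}$$

For $\rho\in(0,1)$, it follows that

$$\|TU^\top-T'U'^\top\|_F^2\le(1+\rho)\,\||T|U^\top-|T'|U'^\top\|_F^2+\frac{12}\rho\|T-T'\|_F^2.$$

The Sudakov–Fernique inequality says that a centered Gaussian process with larger $L_2$ increments has a larger expected supremum. Let $G_1\in\mathbb R^{r\times m}$ and $G_2\in\mathbb R^{p\times r}$ be independent standard Gaussian matrices. Then

$$\mathbb Ef\le\sqrt{1+\rho}\ \mathbb E\max_{T,U}\langle|T|U^\top,G_1\rangle+\sqrt{12/\rho}\ \mathbb E\max_T\langle T,G_2\rangle.$$

The first maximum is at most $\sqrt{\mathrm{opt}}\,\|G_1\|_{\rm op}$, and $\mathbb E\|G_1\|_{\rm op}\le\sqrt m+\sqrt r$. The second maximum equals $\mathrm{top}_k(\|G_2^\top c_i\|^2)^{1/2}$. Lemma A.1 applies to it with $a=r$ and $\sigma_i=4\|c_i\|^2$. Therefore

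$$\mathbb Ef\le\sqrt{(1+\rho)\mathrm{opt}}\,(\sqrt m+\sqrt r)+\sqrt{48(2r+L)\beta/\rho}.$$

**Concentration:** The function $f$ is $\sqrt\beta$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathrm{Var}f\le\beta$. Thus $f\le\mathbb Ef+5\sqrt\beta$ with probability at least $24/25$. On this event,

$$\sqrt{\mathrm{opt}(A')}\le\sqrt{(1+\rho)\mathrm{opt}}+O\left(\sqrt{\beta/(\rho K_\eta)}\right).$$

Taking $\rho=\eta/2$ and $K_\eta$ large gives $\mathrm{opt}(A')\le\mathrm{opt}+\eta\beta$.

For the other direction, fix an optimal $V$ for $A$. The variable $\mathrm{Tr}(V^\top A'V)$ has mean opt and variance at most $2\,\mathrm{opt}^2/m$. By Chebyshev's inequality it is at least $\mathrm{opt}-\eta\beta$ with probability at least $24/25$, provided $m\ge50/\eta^2$. ∎

## Appendix C. Proofs for Section 2.4

We first construct instances of unrestricted rank whose gap is a constant fraction of $\beta(A)$. Until Section C.4, let $r=2n$ be even. We take $K_0$ large enough for all lower bounds on $n$ and $\ell$ used below.

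### C.1. Grouping the Formula

Put $s=\lfloor\ell/(54\Delta)\rfloor\ge1$. For small enough $\alpha_0$ we have $N\le ns/(2\Delta)$. After replacing the formula by disjoint copies of itself, we may assume

$$\frac{ns}{4\Delta}\le N\le\frac{ns}{2\Delta}.$$

Color the variables greedily with $2\Delta+1$ colors, so that variables sharing a clause get different colors. Cut the color classes into groups of size at most $s$. This gives at most $N/s+2\Delta+1\le n$ *variable groups*.

Say that two clauses conflict if they meet a common variable group. Each clause conflicts with fewer than $3\Delta s$ others, so we can color the clauses greedily with $3\Delta s$ colors. A color class contains at most one occurrence of the variables of each group. In particular, it has at most $n$ clauses. We form *clause groups* in one of two ways.

- **Sparse case, $6\Delta s\le n$.** Cut each class into groups of at most $s$ clauses. This gives at most $\Delta N/s+3\Delta s\le n$ groups. A clause group and a variable group share at most one occurrence. Every group has at most $D:=\Delta s$ occurrences.
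- **Dense case, $6\Delta s>n$.** Merge the classes $\lceil3\Delta s/n\rceil\le9\Delta s/n$ at a time. This gives at most $n$ groups, each with at most $9\Delta s$ clauses. A clause group and a variable group share at most $9\Delta s/n$ occurrences.

Add empty groups until there are exactly $n$ of each kind. Call the clause groups *left vertices* and the variable groups *right vertices*.

A *label* of a left vertex chooses a satisfying local assignment separately for each of its clauses. A label of a right vertex assigns values to its variables. Labels of different vertices are regarded as distinct. Each vertex has at most $2^{27\Delta s}\le2^{\ell/2}$ labels.

A *labeling* picks one label per vertex, and so gives each occurrence two truth values. If the formula is satisfiable, some labeling has no disagreement. If it is $\gamma$-far, every labeling disagrees on at least $\gamma N/3\ge\gamma ns/(12\Delta)$ occurrences. Put $\mu=\gamma/(108\Delta^2)$. For a $\gamma$-far formula we obtain:

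- in the sparse case, every labeling disagrees on at least $\mu rD$ occurrences;
- in the dense case, every labeling has a disagreement on at least $\mu n^2$ left–right pairs.

### C.2. The Sparse Case

Here we associate a vector with each label. A labeling without disagreement will give a nearly orthogonal matrix.

**Construction:** The occurrences form a simple bipartite graph on the $r$ vertices, with degrees at most $D$. Give each edge $jj'$ an independent uniform sign $\sigma_{jj'}$. A label $a$ gives each incident edge a truth value $a_{jj'}\in\{\pm1\}$.

Set $\theta^2=\mu/160$ and $\Lambda=4/\theta^4$. Define a matrix $B$ with one row per label and one column per vertex. For a label $a$ of vertex $j$, put

$$B_{a,j}=1,\qquad B_{a,j'}=\pm\,\theta\,\sigma_{jj'}a_{jj'}/\sqrt D\quad\text{for each edge }jj'.$$

The sign is $+$ if $j$ is a left vertex and $-$ otherwise. All other entries are zero. Let $k=2r$ and

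$$A=\begin{pmatrix}\Lambda I_r&B^\top\\B&\Lambda I+BB^\top/\Lambda\end{pmatrix}.$$

The Schur complement of the first block is $\Lambda I$, so $A\succeq0$. Also $d/k\le2^\ell$ and $\beta(A)\le2r(\Lambda+1)$.

A support $S$ consists of a set $H$ of vertices and a set $R$ of labels, with $|H|+|R|=2r$. The symmetric matrix with zero diagonal blocks and off-diagonal block $B_{R,H}$ has at most $r$ eigenvalues of each sign. Its positive eigenvalues sum to $\|B_{R,H}\|_*$. Since $\|B_R\|_F^2/\Lambda\le\theta^4r$,

$$0\le\mathrm{KF}_r(A_{S,S})-r\Lambda-\|B_{R,H}\|_*\le\theta^4r.\tag{5}$$

Put $\Gamma=r+\frac{\theta^2}{2D}\sum_j\deg(j)$.

**Satisfiable Formulas:** Fix a labeling $R$ without disagreement, and let $H$ contain all vertices. Then $B_{R,H}=I+\theta M$, where $M$ is skew-symmetric with independent entries $\pm1/\sqrt D$ on the edges. Using $\sqrt{1+x}\ge1+x/2-x^2/8$ for $x\geq 0$,

$$\|B_{R,H}\|_*=\mathrm{Tr}\,(I+\theta^2M^\top M)^{1/2}\ge\Gamma-\tfrac{\theta^4}8\mathrm{Tr}\,M^4.$$

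At most $2D^2$ closed walks of length four from a given vertex use each edge an even number of times. Hence $\mathbb E\,\mathrm{Tr}\,M^4\le2r$. By Markov's inequality and (5), with probability at least $7/8$,

$$\mathrm{opt}(A)\ge r\Lambda+\Gamma-2\theta^4r.\tag{6}$$

**Far Formulas:** Take any support $(H,R)$, and note that $|R|\ge r\ge|H|$. By the polar decomposition there is an $|R|\times r$ matrix $O$ with $\langle B_R,O\rangle=\|B_{R,H}\|_*$, whose columns in $H$ are orthonormal and whose other columns vanish. Let $\xi=\|B_R-O\|_F$.

Call a row of $B_R$ *near* if it lies within distance $1/4$ of the corresponding row of $O$. The number $f$ of other rows satisfies $f\le16\xi^2$. A near row belonging to vertex $j$ forces an entry of at least $3/4$ in column $j$ of $O$. So $j\in H$, and $j$ has no second near row. Let $J$ be the set of vertices that have a near row. Then $|J|\ge r-f$, and

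$$2\|B_{R,H}\|_*=\|B_R\|_F^2+|H|-\xi^2\le2\Gamma+\theta^2f-\xi^2\le2\Gamma-\xi^2/2.\tag{7}$$

It remains to bound $\xi$ from below. Split $J$ into its left part $J_1$ and right part $J_2$. Let $B_{uv}$ and $O_{uv}$ be the submatrices with the near rows of $J_u$ and the columns $J_v$. Both $B_{11}$ and $B_{22}$ are identity matrices. Let $F_v$ be the submatrix of $O$ with the other $f$ rows and the columns $J_v$.

The columns of $O$ in $J_1$ are orthogonal to those in $J_2$. This can be rearranged as

$$O_{12}+O_{21}^\top=(I-O_{11})^\top O_{12}+O_{21}^\top(I-O_{22})-F_1^\top F_2.$$

Every submatrix of $O$ has operator norm at most one, so $\|F_1^\top F_2\|_F\le\sqrt f$ and

$$\|B_{12}+B_{21}^\top\|_F\le\sum_{u,v}\|B_{uv}-O_{uv}\|_F+\sqrt f\le6\xi.$$

Extend the near rows to a labeling in any way. Each disagreeing edge inside $J$ contributes $4\theta^2/D$ to $\|B_{12}+B_{21}^\top\|_F^2$. At most $Df$ edges are not inside $J$. Thus

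$$\mu rD\le\frac{9D\xi^2}{\theta^2}+16D\xi^2\le\frac{10D\xi^2}{\theta^2},$$

which gives $\xi^2\ge16\theta^4r$. By (5) and (7),

$$\mathrm{opt}(A)\le r\Lambda+\Gamma-3\theta^4r.\tag{8}$$

The gap between (6) and (8) is a constant fraction of $\beta(A)$.

### C.3. The Dense Case

Here the rows correspond to pairs of agreeing labels. A few long rows prevent the optimal subspace from spending many dimensions on one vertex.

**Construction:** We may assume that every left–right pair has two labels that agree on their shared occurrences. Otherwise the formula is unsatisfiable, and the reduction outputs $A=0$, $d=k=r$ and $v=1$.

Choose new constants $\omega,\theta$ with $1600\omega=230400\theta^2=\mu/10$. Put $w=\omega n$, and assume $w\ge8$ and $n>10/\mu$. Take an orthonormal basis with one vector $y_j$ for each vertex and one vector $x_a$ for each label. The rows of $C$ are:

- an *anchor* $\sqrt w\,y_j$ for each vertex $j$;
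- a *pair row* $y_j+y_{j'}+\theta(x_a+x_{a'})$ for each left–right pair $j,j'$ and all agreeing labels $a$ of $j$ and $a'$ of $j'$.

Let $A=CC^\top$ and $k=r+n^2$. Then $d/k\le2^\ell$ and $\beta:=\beta(A)=rw+(2+2\theta^2)n^2$.

**Satisfiable Formulas:** Take a labeling $(a_j)$ without disagreement. Select all anchors and the $n^2$ pair rows of this labeling. The span of the $r$ vectors $y_j+\theta x_{a_j}$ contains these pair rows and lies within distance $\theta$ of each $y_j$. Hence

$$\mathrm{opt}(A)\ge\beta-\theta^2rw.\tag{9}$$

**Far Formulas:** We claim that

$$\mathrm{opt}(A)<\beta-2\theta^2rw.\tag{10}$$

Suppose not. Let $S$ and a rank-$r$ projector $P=UU^\top$ attain (1), and put $Q=I-P$. The set $S$ contains at least $n^2$ pair rows. Each anchor missing from $S$ lowers $\mathrm{Tr}\,A_{S,S}$ by $w-2-2\theta^2\ge w/2$. Therefore

$$\frac w2\sum_j\|Qy_j\|^2+\sum_{\text{pair rows }c\in S}\|Qc\|^2\le2\theta^2rw.$$

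Since $\mathrm{Tr}\,P=r$, it follows that

$$\sum_a\|Px_a\|^2=\sum_j\|Qy_j\|^2\le4\theta^2r.\tag{11}$$

Call a pair row $c\in S$ *tight* if $\|Qc\|\le\theta/20$. At most $800rw$ pair rows of $S$ are not tight. If $a$ is a label of a tight row $c$, then

$$\theta=\langle c,x_a\rangle\le\theta/20+2\|Px_a\|,$$

so $\|Px_a\|\ge\theta/3$. By (11), at most $36r$ labels occur in tight rows.

Call a label *heavy* if $\|Px_a\|>1/20$. By (11), there are at most $1600\theta^2r$ heavy labels. Call a tight row *good* if neither of its labels is heavy. A pair row is determined by its two labels, so the number of good rows is at least

$$n^2-800rw-36r\cdot1600\theta^2r=(1-\mu/5)n^2.$$

Consider a signed sum of at most four good rows in which all the $y_j$ cancel. It equals $\theta u$, where $u$ is an integer combination of the $x_a$. We have

$$\|u\|\le\|Qu\|+\|Pu\|\le\tfrac4{20}+\tfrac8{20}<1,$$

so $u=0$. This has two consequences.

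1. Each left–right pair carries at most one good row. So at least a $1-\mu/5$ fraction of the pairs carry one.
2. Let $i\ne j$ be left vertices and $i'\ne j'$ right vertices. If all four pairs between them carry good rows, these rows use a single label at each of the four vertices.

For independent uniform $i,j,i',j'$, the hypothesis of the second statement holds with probability at least $1-4\mu/5-2/n>1-\mu$. Fix $i,i'$ for which it holds for more than a $1-\mu$ fraction of the pairs $(j,j')$.

Label each left vertex $j$ as in the good row on $(j,i')$, and each right vertex $j'$ as in the good row on $(i,j')$. Use an arbitrary label where there is no such row. By the second statement, this labeling has a disagreement on fewer than $\mu n^2$ pairs. This contradicts Section C.1 and proves (10).

The gap between (9) and (10) is $2\theta^2\omega n^2$, again a constant fraction of $\beta(A)$.

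### C.4. Completing the Proofs

**Proof of Theorem 3.** For even $r$, we have constructed an instance and a number $v_0>0$ with the following properties. Far formulas give $\mathrm{opt}(A)\le v_0$. Satisfiable formulas give $\mathrm{opt}(A)\ge v_0+g\beta(A)$ with probability at least $7/8$. Here $g\in(0,1)$ depends only on $\gamma$ and $\Delta$.

For odd $r$, build the instance for $r-1$. Append one uncorrelated variable of variance $2\beta(A)$, and increase both $k$ and the number of components by one. This adds exactly $2\beta(A)$ to the optimum and triples $\beta(A)$. So the same properties hold with a shifted $v_0$ and with $g/3$ in place of $g$.

Now apply Theorem 2 with $\eta=g/4$. Since $L\le1+\ell$, the new matrix $A'$ has rank $O(r+\ell)$. Put $v=v_0+g\beta(A)/4$. The following holds with probability at least $1-1/8-1/10>3/4$. Far formulas give $\mathrm{opt}(A')\le v$, and satisfiable formulas give

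$$\mathrm{opt}(A')\ge v+g\beta(A)/2\ge(1+g/4)v.$$

The last step uses $v_0\le\mathrm{opt}(A)\le\beta(A)$.

Rounding the factor $CG/\sqrt m$ to rationals changes $\sqrt{\mathrm{opt}(A')}$ by at most the Frobenius norm of the rounding error. So polynomial precision suffices, after a slight increase of $v$, and we may take $\epsilon_0=g/8$. ∎

**Proof of Corollary 2.1.** Take $\alpha_1=\delta\alpha_0/2$ and $K_1\ge K_0$. Given a formula with $N$ variables, apply Theorem 3 with $(r,\ell)=(r_N,\ell_N)$. We have $r=O(N)$ and $\ell\le2N/(\alpha_0K_1)$. So the reduction takes time $O(2^{\delta N})$ if $K_1$ is large enough.

A $(1+\epsilon_0)$-dual bound decides between the two cases of Theorem 3. Computing it in time $O(2^{\alpha_1r\ell})\le O(2^{\delta N})$, with a constant number of repetitions to reduce the error probability, would contradict randomized Gap-ETH. The entries of the table follow by substituting $m\le K_0(r+\ell)$ and $d\le r^22^\ell$. ∎
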